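\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Games with interchangeable coalitions are almost linearly representable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call an $n$-player TU game $k$-substitutable if every group of $k$ players has two subcoalitions that can always replace each other without changing the value. A game with a linear representation of total weight $K$ has this property with $k=O(\log K)$. So does any game that a dynamic program with $K$ states can evaluate in every order of the players. We prove a converse. Every $k$-substitutable game has a single integer weighting, of total weight $2^{O(\Lambda)}$ where $\Lambda=k(k+\log^2n)(k^2+\log(n/\eps))$, that determines the value of all but an $\eps$ fraction of the coalitions of each size. The exponent is optimal up to a constant factor when $2\le k\le\log^2n$ and $k^2+3\log n\le\log(1/\eps)\le n^{1/5}$. A randomized algorithm finds a representation of this weight and accuracy from coalition values alone, in expected time $2^{O(\Lambda)}$.
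\end{abstract}

\section{Introduction}

The Shapley value \cite{shapley} averages exponentially many marginal contributions, so its exact calculation depends on some structure in the game. A classical source of structure is a weighting of the players. Dynamic programming over the total weight of a coalition works for weighted voting games \cite{mann}, where it is still being accelerated \cite{kakimura}, and for bankruptcy games \cite{aziz}. Ill\'es \cite{illes} identified what these algorithms need: a \emph{linear representation} $v(S)=f(\sum_{j\in S}a_j)$ with small integer weights and an arbitrary function $f$.

That paper leaves two matters open. The first is how to find a linear representation, or decide whether there is one, when the game does not come with weights. The second is how special these games are. The same kind of recursion works for airport games, where sums are replaced by maxima, and decision diagrams allow dynamic programming with no weights at all \cite{bolus}. Do games with a small dynamic program in every order of the players have anything to do with weighted sums?

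We show that they do, and that a local condition is responsible. A game is \emph{$k$-substitutable} if among the subcoalitions of any $k$ players there are two interchangeable ones. A dynamic program with $W$ states in every order gives this with $k=\lfloor\log W\rfloor+1$. Let
\begin{equation}\label{eq:Lambda}
\Lambda=k\,(k+\log^2 n)\,\big(k^2+\log(n/\eps)\big).
\end{equation}
Our results are as follows.
\begin{itemize}
\item Every $k$-substitutable game agrees, on all but an $\eps$ fraction of the coalitions of each size, with a game that has a linear representation of total weight $2^{O(\Lambda)}$ (Theorem \ref{thm:main}). The weight of a coalition also shows whether its value is determined. For polynomial $W$ and $1/\eps$, the total weight is quasi-polynomial in $n$.
\item Given only an oracle for the values of an arbitrary game, a randomized algorithm with expected running time $2^{O(\Lambda)}$ either finds a representation of this weight and accuracy, or proves that the game has no exact linear representation of total weight below $2^k-1$ (Theorem \ref{thm:alg}). This answers an approximate version of the first question.
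\item For $2\le k\le\log^2n$ and $k^2+3\log n\le\log(1/\eps)\le n^{1/5}$, the worst-case total weight is $2^{\Theta(k\log^2n\log(1/\eps))}$. Sums of airport games attain it (Theorem \ref{thm:lower}).
\item With no exceptional coalitions, every $k$-substitutable game is a sum of $2^{O(k^3\log^2n)}$ games with disjoint supports, each having a linear representation of total weight $2^{O(k\log^2n)}$ (Theorem \ref{thm:exact}).
\end{itemize}

The closest earlier results concern data streams. Ganguly \cite{ganguly} and Li, Nguyen and Woodruff \cite{lnw} showed that algorithms which tolerate long sequences of insertions and deletions can be replaced by linear sketches. Hosseini, Lovett and Yaroslavtsev \cite{hly} treated modular updates, and Kallaugher and Price \cite{kp} treated deterministic algorithms for total functions on $\mathbb{Z}^n$ with short streams. In these theorems the inputs already form a group, and a coordinate may be updated repeatedly. A player, in contrast, joins a coalition at most once, so the additive structure has to be constructed. The difference matters: for a promise problem on $0$--$1$ vectors, \cite{kp} proves an exponential gap between streaming and linear sketching. Bhangale, Khot, Liu and Minzer \cite{bklm} also derive product structure from the behaviour of a function across partitions of its variables, but their conclusion is a correlation, not a representation.

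Our proofs are elementary. They combine the absorbing method of extremal combinatorics \cite{rrs} with reordering by the Steinitz lemma, as used in integer programming \cite{ew}.

Section 2 fixes the notation and Section 3 defines substitutable games. In Section 4 we represent one large group of players linearly. Section 5 treats the whole game and contains the main theorem, the algorithm and the lower bound. Section 6 gives the exact decomposition and discusses limitations.

\section{Preliminaries}

A TU game on $N=\{1,\dots,n\}$ is a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. We assume $n\ge2$ and $0<\eps\le1/2$. The symbol $\log$ denotes the binary logarithm, and all implied constants are absolute. We write $S+j$ for $S\cup\{j\}$. The Shapley value of player $i$ is
\[
Sh_i(v)=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\,\big(v(S+i)-v(S)\big).
\]
Let $\PP_p$ be the distribution of the coalition that each player joins independently with probability $p$. Conditioned on its size, this coalition is uniformly distributed. Since $s$ is a most likely size under $\PP_{s/n}$,
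\begin{equation}\label{eq:slice}
\PP_{s/n}(|S|=s)\ge\frac1{n+1}\ge\frac1{2n}.
\end{equation}

\subsection{Weightings}

A \emph{weighting} is a vector $a$ of $n$ nonnegative integers. We put $a_S=\sum_{j\in S}a_j$ and call $a_N$ the \emph{total weight}. A \emph{linear representation} of $v$ is a pair $(f,a)$ with $v(S)=f(a_S)$ for every $S$. We allow $f$ to take real values. The pair is an \emph{$\eps$-representation} if, for each $s$, the equality holds for all but an $\eps$ fraction of the coalitions of size $s$.

Weightings $a^1,a^2,\dots$ with total weights $K_1,K_2,\dots$ can be \emph{merged} into
\[
a=a^1+(K_1+1)a^2+(K_1+1)(K_2+1)a^3+\cdots.
\]
Its total weight is less than $\prod_i(K_i+1)$, and $a_S$ determines every $a^i_S$. We use weightings of two kinds. The first is a \emph{head count} $|S\cap T|$, which records the membership of one player when $|T|=1$. The second is the standard power sum encoding of a small set.

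\begin{lemma}\label{lem:sparse}
For $U\subseteq N$ and an integer $h\ge1$ there is a weighting $a$ of total weight $2^{O(h\log n)}$ with the following property. If $a_S=a_{S'}$ and $\min\{|S\cap U|,|U\setminus S|\}\le h$, then $S\cap U=S'\cap U$.
\end{lemma}
\begin{proof}
Take a prime $n<\pi\le2n$ and merge the weightings $S\mapsto\sum_{j\in S\cap U}(j^i\bmod\pi)$ for $0\le i\le h$. The result determines the size and the first $h$ power sums modulo $\pi$ of both $S\cap U$ and $U\setminus S$. For a set of size at most $h$, Newton's identities then give the polynomial over $\mathbb{F}_\pi$ whose roots are its elements.
\end{proof}

\subsection{Three classical results}

\begin{itemize}
\item \emph{The Sauer--Shelah lemma} \cite{sauer,shelah}. Let $\mathcal F\subseteq2^T$ and $|T|\ge k$. If every $k$-element set $Z\subseteq T$ has a subset that is not of the form $S\cap Z$ with $S\in\mathcal F$, then $|\mathcal F|\le\sum_{i<k}\binom{|T|}{i}\le(e|T|/k)^k$.
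\item \emph{The Steinitz lemma} \cite{gs}. Vectors in $[-1,1]^D$ whose sum is zero can be ordered so that all partial sums lie in $[-D,D]^D$. For rational vectors, the proof finds the order in polynomial time by linear programming.
\item \emph{Chernoff's bounds.} A sum $Y$ of independent indicators with mean $\mu$ satisfies $\Pr(Y\le(1-\delta)\mu)\le e^{-\delta^2\mu/2}$ for $0<\delta<1$, and $\Pr(Y\ge h)\le2^{-h}$ for $h\ge6\mu$.
\end{itemize}

\section{Substitutable games}

\begin{defi}
Two subsets $X,Y$ of $Z\subseteq N$ are interchangeable in $Z$ if
\[
v(X\cup C)=v(Y\cup C)\qquad\text{for every }C\subseteq N\setminus Z.
\]
The game is $k$-substitutable if every $k$-element set $Z$ has two distinct subsets that are interchangeable in $Z$.
\end{defi}

A null player and a pair of symmetric players give the simplest interchangeable subsets. The definition asks for one coincidence among $2^k$ subsets. It requires no consistency between the coincidences in different sets $Z$.

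\begin{ex}[linear representations]\label{ex:lin}
Suppose that $v$ has a linear representation with $a_N<2^k-1$. Among the subsets of any $k$ players, two have the same weight, so $v$ is $k$-substitutable.
\end{ex}

\begin{ex}[dynamic programs]\label{ex:dp}
A dynamic program with $W$ states reads the memberships of the players once, in a given order. After each step it is in one of at most $W$ states, and its last state determines $v(S)$. Suppose that there is such a deterministic program for every order, and that $2^k>W$. Put the $k$ players of $Z$ first. Two subsets of $Z$ lead to the same state, so $v$ is $k$-substitutable.
\end{ex}

\begin{ex}[airport games]\label{ex:air}
Let $v(S)=\max_{j\in S}c_j$. If $c_i\le c_j$, then $\{j\}$ and $\{i,j\}$ are interchangeable in $\{i,j\}$, so the game is $2$-substitutable. If the costs are distinct and positive, however, every linear representation has total weight at least $2^n-1$. Indeed, $a_S=a_T$ implies $a_{S\setminus T}=a_{T\setminus S}$, and disjoint coalitions have the same value only if both are empty. Thus a converse of Example \ref{ex:lin} must allow exceptional coalitions.
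\end{ex}

\begin{ex}[matroids]
Let the players be the elements of a matroid of rank less than $k$, and let $v(S)$ be any function of the closure of $S$. Any $k$ players include one in the closure of the others, so $v$ is $k$-substitutable. The matroid need not be representable over a field.
\end{ex}

\section{Linear representation of a single group of players}

\subsection{Notations and basic properties}

Our algorithm will not know which subsets are interchangeable, so we work with arbitrary guesses. A \emph{rule system} assigns to each $k$-element set $Z\subseteq N$ a pair of distinct subsets of $Z$, called its \emph{rule}. If $S\cap Z$ is one of the two subsets, a \emph{substitution} replaces it by the other and leaves $S\setminus Z$ unchanged. The system is \emph{valid} for $v$ if every rule is an interchangeable pair. In that case substitutions do not change the value. A game has a valid rule system exactly when it is $k$-substitutable.

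Fix any rule system. For $X,Y\subseteq T$, write $X\sim_TY$ if $Y$ can be reached from $X$ using rules of sets $Z\subseteq T$. This is an equivalence relation, and we abbreviate $\sim_N$ to $\sim$. If $X\sim_TY$, then $X\cup C\sim Y\cup C$ for every $C\subseteq N\setminus T$.

\begin{lemma}\label{lem:classes}
If $|T|\ge k$, then $\sim_T$ has at most $(e|T|/k)^k$ classes.
\end{lemma}
\begin{proof}
Order the coalitions by $\sum_{j\in S}2^j$, and let $\mathcal F$ consist of the smallest member of each class. Let $X$ be the larger subset in the rule of $Z\subseteq T$. No $S\in\mathcal F$ has $S\cap Z=X$, because a substitution would make it smaller. Apply the Sauer--Shelah lemma.
\end{proof}

The classes can serve as states, so a $k$-substitutable game has a dynamic program with $n^{O(k)}$ states in every order. Up to a factor of $\log n$ in the exponent, the hypothesis of Example \ref{ex:dp} is therefore equivalent to substitutability.

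We now express many players in terms of a few. A player $j\notin R$ is \emph{linked} to $R$ if there are $X_j,Y_j\subseteq R$ with
\[
X_j+j\sim_{R+j}Y_j.
\]
We fix such a pair and set $d_j=\mathbf 1_{Y_j}-\mathbf 1_{X_j}\in\{-1,0,1\}^R$. This vector will serve as the weight of $j$.

\begin{lemma}\label{lem:link}
Every set $Q$ of at least $2k$ players has disjoint subsets $R$ and $I$ such that $|R|=2k-1$, every player of $I$ is linked to $R$, and $|R\cup I|\ge|Q|/2$.
\end{lemma}
\begin{proof}
Let $|T|=2k$. Fewer than $k$ players of $T$ are left unchanged by all the rules inside $T$, since the rule of any $k$ players changes one of them. Every other player $j\in T$ is linked to $T\setminus\{j\}$. Hence a random $j\in Q$ is linked to a random $(2k-1)$-element subset of $Q\setminus\{j\}$ with probability greater than $1/2$. So for some $R$, at least half of the players of $Q\setminus R$ are linked to $R$.
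\end{proof}

A link can be used only when the coalition meets $R$ in the right subset. We therefore need a way to change memberships in $R$ at will. A \emph{block} is a set of
\[
b=1024k-1
\]
players. A block $B$ with \emph{content} $X\subseteq B$ is a \emph{buffer} for $r\notin B$ if there are $X^+,X^-\subseteq B$ such that
\begin{equation}\label{eq:buffer}
X+r\sim_{B+r}X^+\qquad\text{and}\qquad X^-+r\sim_{B+r}X.
\end{equation}
In words, the block can make up both for the departure of $r$ and for the arrival of $r$. The content of $B$ in a coalition $S$ is $S\cap B$.

\begin{lemma}\label{lem:buffer}
Let $|U|>b$. Choose a block $B\subseteq U$, a content $X\subseteq B$ and a player $r\in U\setminus B$ uniformly at random. The probability that $(B,X)$ is not a buffer for $r$ is less than $1/32$.
\end{lemma}
\begin{proof}
Condition on $T=B+r$. Call a player of $T$ \emph{frozen} in a class of $\sim_T$ if that player's membership is the same throughout the class. A class with $\phi$ frozen players contains at most a $2^{-\phi}$ fraction of the subsets of $T$. The expected number of frozen players in the class of a uniformly random subset is thus at most the entropy of that class. By Lemma \ref{lem:classes}, this is at most $k\log(1024e)<12k$.

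If $(B,X)$ is not a buffer for $r$, then $r$ is frozen in the class of $X$ or in the class of $X+r$. A random one of these two sets is a uniform subset of $T$ independent of $r$. So the probability is at most $2\cdot12k/(1024k)<1/32$.
\end{proof}

\subsection{Exchanging coalitions of equal weight}

The next lemma is the core of the paper. It shows that $O(k^2)$ buffers suffice to rearrange arbitrarily many linked players.

\begin{lemma}\label{lem:exchange}
Let $|R|=2k-1$, and let every player of $I$ be linked to $R$. Suppose that each $r\in R$ is assigned $2k$ blocks which, with their contents in $S$, are buffers for $r$. Suppose that all these blocks are disjoint from each other and from $R\cup I$. If $S'$ agrees with $S$ outside $I$ and
\begin{equation}\label{eq:balance}
\sum_{j\in S\cap I}d_j=\sum_{j\in S'\cap I}d_j,
\end{equation}
then $S\sim S'$.
\end{lemma}
\begin{proof}
We transform $S$ step by step. Each buffer will always have one of the contents $X^-$, $X$, $X^+$ of \eqref{eq:buffer}, and we label its state $-1$, $0$ or $1$ accordingly. Initially all states are $0$. Define the \emph{stock} of $r\in R$ as the sum of the states of its buffers, plus $1$ if $r$ is in the current coalition. We use two kinds of moves, each of which is a sequence of substitutions.
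\begin{enumerate}
\item By \eqref{eq:buffer}, we may remove $r$ and raise the state of one of its buffers by one, or add $r$ and lower a state by one. The stocks do not change. We raise a state $-1$ in preference to a state $0$, and lower a state $1$ in preference to a state $0$. Then the nonzero states of the buffers of $r$ always have the same sign.
\item If the coalition contains $j\in I$ and meets $R$ in $X_j$, we may remove $j$ and replace $X_j$ by $Y_j$. This adds $d_j$ to the vector of stocks. The reverse move adds $j$ and subtracts $d_j$.
\end{enumerate}
If the stock of $r$ lies in $[-(2k-1),2k]$, a move of the first kind can give $r$ either membership. This is because the required sum of states lies in $[-2k,2k]$, and $r$ has $2k$ buffers.

Consider the vectors $d_j$ for $j\in S\setminus S'$ and $-d_j$ for $j\in S'\setminus S$. Their sum is zero by \eqref{eq:balance}. By the Steinitz lemma, they can be ordered so that every coordinate of every partial sum has absolute value at most $2k-1$. Process the players in this order. For each $j$, first bring the memberships in $R$ to $X_j$ or $Y_j$ as needed, and then make the move of the second kind. The initial stocks are $0$ or $1$, so they stay in the permitted interval.

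At the end the stocks have their initial values. Restore the initial memberships in $R$. The states of the buffers of each $r$ now sum to zero and have no opposite signs, so all of them are $0$. The current coalition is therefore $S'$.
\end{proof}

\begin{rem}\label{rem:counts}
Each coordinate of $\sum_{j\in S\cap I}d_j$ is a difference of two head counts. So this sum and $S\cap R$ are determined by $O(k)$ head counts. We call them the \emph{counts of $(R,I)$}.
\end{rem}

\section{Linear representation of the whole game}

\subsection{The weighting}

We remove linked groups one after the other, and take the buffers of each group from the players that remain. For a very small or very large coalition, the supply of buffers eventually runs out. By then, almost all the remaining players have the same membership, and Lemma \ref{lem:sparse} applies.

\begin{lemma}\label{lem:global}
For every rule system there is a weighting $a$ of total weight $2^{O(\Lambda)}$ with the following property. For every $p\in[0,1]$, a coalition $S$ drawn from $\PP_p$ satisfies
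\begin{equation}\label{eq:good}
S\sim S'\quad\text{for every $S'$ with }a_{S'}=a_S
\end{equation}
with probability at least $1-\eps/(2n)$.
\end{lemma}
\begin{proof}
Put $t=8k^2+\lceil4\ln(6n^2/\eps)\rceil$ and $h=24bt$.

\emph{Construction.} Start with $U_0=N$. While $|U_i|\ge16b^2t$, split $U_i$ into $P_i$ and $Q_i$ with $|P_i|=\lceil|U_i|/2\rceil$. For $r\in Q_i$, let $\beta_r$ be the probability that a uniformly random block in $P_i$, with uniformly random content, is not a buffer for $r$. By Lemma \ref{lem:buffer} and Markov's inequality, the average of $\beta_r$ is at most $1/16$ for at least half of the splits. Choose such a split.

At least half of the players of $Q_i$, and hence at least $|U_i|/5$ players, have $\beta_r\le1/8$. Apply Lemma \ref{lem:link} to these players to obtain $R_i$ and $I_i$. Set $U_{i+1}=U_i\setminus(R_i\cup I_i)$. Then $P_i\subseteq U_{i+1}$ and $|U_{i+1}|\le0.9|U_i|$. The process stops at some $U_m$, where $m=O(\log n)$ and $m\le n$.

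Let $a$ be obtained by merging
\begin{itemize}
\item the head count $|S|$ and the memberships of the players of $U_m$,
\item the counts of $(R_i,I_i)$ for every $i<m$, and
\item the weighting of Lemma \ref{lem:sparse} for $U_i$ and $h$, for every $i<m$.
\end{itemize}
The logarithm of the total weight is $O(b^2t+k\log^2n+h\log^2n)=O(\Lambda)$.

\emph{Finding buffers.} Fix $p$ and let $q=\min\{p,1-p\}$. Generate $S$ as follows. Each player is independently \emph{marked} with probability $2q$. A marked player joins with probability $1/2$, and an unmarked player joins exactly when $p>1/2$. Let $i^*$ be the first index with $q|U_i|<4bt$, or $m$ if there is none.

Consider $i<i^*$. The expected number of marked players in $P_i$ is at least $4bt$. So there are at least $bt$ of them, except with probability at most $e^{-bt}$. In that case draw a uniformly random sequence of $t$ disjoint blocks from them. By symmetry, this is a uniformly random sequence of disjoint blocks in $P_i$, and their contents in $S$ are independent and uniform.

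Examine the blocks in turn. Offer each to the first $r\in R_i$ that has fewer than $2k$ buffers, and assign it to $r$ if it is a buffer for $r$. Given the past, the next block is a uniform block of $P_i$ conditioned to avoid at most $bt$ players. This condition has probability at least $1-b^2t/|P_i|\ge7/8$. So an offer fails with conditional probability at most $(1/8)/(7/8)=1/7$. Fewer than $4k^2\le t/2$ successful offers are needed. The probability of not getting them is therefore at most $2^t7^{-t/2}\le e^{-t/4}$.

If $i^*<m$, then one of $|S\cap U_{i^*}|$ and $|U_{i^*}\setminus S|$ has mean less than $4bt$. It is at most $h$, except with probability at most $2^{-h}$.

Call the experiment \emph{successful} if none of these exceptional events occurs. It is unsuccessful with probability at most
\[
(2m+1)e^{-t/4}\le3ne^{-t/4}\le\eps/(2n).
\]

\emph{Conclusion.} Suppose that the experiment is successful and that $a_{S'}=a_S$. Then $S'$ agrees with $S$ on every $R_i$. It also agrees with $S$ on $U_{i^*}$: for $i^*=m$ these memberships are recorded, and for $i^*<m$ we use Lemma \ref{lem:sparse}. So the two coalitions can differ only on $I_0,\dots,I_{i^*-1}$.

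For $i=0,1,\dots,i^*-1$, in this order, replace $S\cap I_i$ by $S'\cap I_i$. The buffers for $R_i$ lie in $P_i\subseteq U_{i+1}$, so the earlier replacements have not changed their contents. Equation \eqref{eq:balance} holds because the counts of $(R_i,I_i)$ agree. By Lemma \ref{lem:exchange}, each replacement gives an equivalent coalition. Hence $S\sim S'$.
\end{proof}

Call a weight \emph{decisive} if all coalitions of that weight have the same value. We can now state the main result.

\begin{thm}\label{thm:main}
Let $v$ be a $k$-substitutable game, and let $\Lambda$ be given by \eqref{eq:Lambda}. There is a weighting of total weight $2^{O(\Lambda)}$ such that, for each $s$, all but an $\eps$ fraction of the coalitions of size $s$ have a decisive weight. In particular, $v$ has an $\eps$-representation of total weight $2^{O(\Lambda)}$.
\end{thm}
\begin{proof}
Apply Lemma \ref{lem:global} to a valid rule system. A coalition satisfying \eqref{eq:good} has a decisive weight. Take $p=s/n$ and use \eqref{eq:slice} to get the bound for size $s$. For each attainable weight $w$, let $f(w)$ be the value of any coalition of weight $w$.
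\end{proof}

Since one weighting serves all coalition sizes, the Shapley value is nearly preserved.

\begin{cor}
For this representation, the game $v'(S)=f(a_S)$ satisfies
\[
|Sh_i(v)-Sh_i(v')|\le n\eps\,(\max v-\min v)\qquad\text{for every player }i.
\]
\end{cor}
\begin{proof}
The games agree at $\emptyset$ and $N$, and every value of $v'$ is a value of $v$. In $Sh_i$, the coefficient of a coalition of size $0<s<n$ has absolute value at most $1/\binom ns$. Sum over $s$.
\end{proof}

\subsection{Algorithm and complexity}

A \emph{value query} returns $v(S)$ for a coalition of our choice. We count a query and a comparison of two values as single steps. Checking that a rule is valid would take exponentially many queries. Instead we use tentative rules and discard them when a counterexample appears, as in Angluin's learning algorithm \cite{angluin}.

For each $k$-element set $Z$, keep a list that initially contains all pairs of distinct subsets of $Z$. The lists contain fewer than $M=(4n)^k$ pairs in total. One round of the algorithm is as follows.
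\begin{enumerate}
\item If a list is empty, stop and report that $v$ is not $k$-substitutable. Otherwise take the first pair of each list as its rule.
\item Construct the weighting $a$ of Lemma \ref{lem:global} for these rules, with $\eps/2$ in place of $\eps$.
\item For every attainable weight $w$, find a coalition $T_w$ of that weight and set $f(w)=v(T_w)$.
\item For each $0\le s\le n$, run the experiment in the proof of Lemma \ref{lem:global} with $p=s/n$, independently $\lceil(4n/\eps)\ln(3M)\rceil$ times. If no successful experiment gives a coalition with $v(S)\ne f(a_S)$, stop and output $(f,a)$.
\item Otherwise take such an $S$, and query the values along the sequence of substitutions from $S$ to $T_{a_S}$. Some substitution changes the value. Delete its rule from the list and start a new round.
\end{enumerate}

\begin{thm}\label{thm:alg}
For every game $v$, the algorithm stops in expected time $2^{O(\Lambda)}$.
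\begin{itemize}
\item If it stops in Step 1, then $v$ is not $k$-substitutable and has no linear representation of total weight below $2^k-1$.
\item Otherwise it outputs a pair $(f,a)$ of total weight $2^{O(\Lambda)}$. The probability that it outputs a pair which is not an $\eps$-representation is at most $1/3$.
\end{itemize}
\end{thm}
\begin{proof}
A pair is deleted only when two queries show that it is not interchangeable. Together with Example \ref{ex:lin}, this proves the first statement. There are at most $M$ rounds.

Suppose that in some round $(f,a)$ is wrong on more than an $\eps$ fraction of the coalitions of size $s$. By \eqref{eq:slice}, it is wrong with probability at least $\eps/(2n)$ under $\PP_{s/n}$. An experiment is unsuccessful with probability at most $\eps/(4n)$, whether or not the rules are valid. So each experiment is successful and finds an error with probability at least $\eps/(4n)$. This pair is therefore output with probability at most $1/(3M)$. A union bound over the rounds proves the second statement.

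It remains to bound the time of a round. For $|T|=O(k)$, the classes of $\sim_T$ and paths inside them are found in a graph with $2^{O(k)}$ vertices. The numbers $\beta_r$ and the sets $R_i,I_i$ are thus found by enumeration in time $n^{O(k)}$. A suitable split is found after at most two random trials on average. Step 3 is the usual subset sum recursion, which is polynomial in $n$ and $a_N$. In Step 5, the proofs of Lemmas \ref{lem:exchange} and \ref{lem:global} construct the substitutions in time $n^{O(1)}2^{O(k)}$. All these quantities, and also $M$ and $1/\eps$, are $2^{O(\Lambda)}$.
\end{proof}

\begin{rem}
The output need not have the decisiveness property of Theorem \ref{thm:main}. An exact representation cannot be found efficiently from value queries, even when a small one exists. For $T\ne\emptyset$, the game with value $1$ at $T$ and $0$ elsewhere is represented by the weights $1$ on $T$ and $n+1$ outside $T$. For an unknown $T$, distinguishing it from the zero game takes $\Omega(2^n)$ queries.
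\end{rem}

\subsection{Optimality of the weights}

The lower bound recovers a random set from its weight, by alternately subtracting known players and adding random ones. The idea is adapted from the lower bound for samplers of Kapralov et al.\ \cite{kapralov}.

\begin{thm}\label{thm:lower}
Let $n$ be sufficiently large, $2\le k\le\log^2n$ and $3\log n\le\log(1/\eps)\le n^{1/5}$. There is a $k$-substitutable game, a sum of $k-1$ airport games, whose every $\eps$-representation has total weight $2^{\Omega(k\log^2n\log(1/\eps))}$.
\end{thm}
\begin{proof}
Form $k-1$ disjoint groups of $n'=\lfloor n/(k-1)\rfloor$ players, and make the other players null. In group $g$, give the player in position $y\in\{1,\dots,n'\}$ the cost $(n'+1-y)(n'+1)^{g-1}$. Let $v$ be the sum of the airport games of the groups. Its digits in base $n'+1$ identify the first member of $S$ in each group. Any $k$ players include a null player or two players of the same group, so $v$ is $k$-substitutable.

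Let $(f,a)$ be an $\eps$-representation. It is wrong with probability at most $\eps$ under every $\PP_p$. Put $L=\lfloor\frac14\log(1/\eps)\rfloor$. A \emph{level} is an integer $i$ with $\frac12\log n\le i\le\frac34\log n$. Let $p_i=2^{-i}$, and let $J_i$ consist of the players, in all groups, whose position satisfies $L2^{i-1}<y\le L2^i$. These positions exist because $L2^i\le n^{19/20}\le n'$.

Form a random set $X\subseteq\bigcup_iJ_i$ by including each player of $J_i$ independently with probability $p_i$. Then $\EE|X|=\Theta(kL\log n)$. Let $X_i$ be the part of $X$ on levels $i$ and higher. Choose a random set $E_i\subseteq N\setminus J_i$, independent of $X$, such that $X_i\cup E_i$ has distribution $\PP_{p_i}$. This is possible because each player belongs to $X_i$ with probability at most $p_i$, with equality on $J_i$. Each player belongs to $E_i$ with probability at most $n^{-1/2}$. Hence $X$ meets one of the sets $E_i$ with probability $O(n^{-1/2}kL\log^2n)=o(1)$.

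For $j\in J_i$, obtain $S_j$ from $X_i\cup E_i$ by deleting the players that precede $j$ in its own group. The distribution of $S_j$ is $\PP_{p_i}$ conditioned on an event of probability at least
\[
(1-p_i)^{L/p_i}\ge4^{-L}\ge\sqrt\eps.
\]
So the representation is wrong at $S_j$ with probability at most $\sqrt\eps\le n^{-3/2}$. With probability $1-o(1)$, it is right at every $S_j$ and $X$ is disjoint from every $E_i$.

In that event, $X$ can be recovered from $a_X$ and the sets $E_i$. Go through the levels in increasing order, and through each level in order of position. When we reach $j\in J_i$, we know $a_{X_i}$, since the lower levels have been recovered. We also know which players were deleted to form $S_j$. So we can calculate $a_{S_j}$, and then $v(S_j)$. Finally, $j\in X$ exactly when $j$ is the first member of $S_j$ in its group.

By Chernoff's bound, $|X|\ge\frac12\EE|X|$ with probability $1-o(1)$. Fix the sets $E_i$ so that, with probability at least $1/2$, the set $X$ is this large and is recovered. At most $a_N+1$ sets are recovered, and each set of this size has probability at most $n^{-\EE|X|/4}$. Therefore
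\[
a_N+1\ge\tfrac12\,n^{\EE|X|/4}=2^{\Omega(kL\log^2n)}.\qedhere
\]
\end{proof}

If also $\log(1/\eps)\ge k^2$, then $\Lambda=O(k\log^2n\log(1/\eps))$, so Theorems \ref{thm:main} and \ref{thm:lower} match. For example, the smallest $n^{-3}$-representation of the airport game with costs $1,\dots,n$ has total weight $2^{\Theta(\log^3n)}$. This game has a dynamic program with $n+1$ states in every order, so the passage from polynomially many states to quasi-polynomial weight is unavoidable.

\section{Summary and possible extensions}

One coincidence in every small group of players forces a game to be a function of a weighted sum on almost all coalitions of each size, and such a function can be found from value queries. We now remove the exceptional coalitions at the price of using several representations, and then discuss what remains out of reach.

\subsection{Exact decomposition}

The Shapley value is additive, so the algorithm of \cite{illes} also applies to a sum of games with small linear representations. The search in the next proof resembles that of Kleitman and Winston \cite{kw}. It either finds buffers in a given coalition, or learns the memberships of many players at once.

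\begin{thm}\label{thm:exact}
Every $k$-substitutable game is a sum of $2^{O(k^3\log^2n)}$ games with disjoint supports, each of which has a linear representation of total weight $2^{O(k\log^2n)}$.
\end{thm}
\begin{proof}
Fix a valid rule system. We describe a deterministic procedure that examines a coalition $S$ and maintains a pool $U$ of players, initially $N$. A \emph{statement} has the form ``$j\in S$'' or ``$j\notin S$''.

\emph{An attempt.} A sequence $\sigma$ of $b$ statements about distinct players of $U$ describes a block $B$ with a content. Let $g(\sigma)$ be the fraction of the players of $U\setminus B$ for which this is not a buffer. For a shorter sequence, let $g(\sigma)$ be the average over its completions. By Lemma \ref{lem:buffer}, the empty sequence has $g<1/32$.

Start with the empty sequence. A statement about a new player of $U$ is \emph{safe} if appending it multiplies $g$ by at most $1+1/b$. By Markov's inequality, at least a $1/(b+1)$ fraction of the $2(|U|-|\sigma|)$ available statements are safe. A \emph{search} finds the first safe statement, in a fixed order, that is true of $S$, and appends it. There are two ways to finish.
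\begin{itemize}
\item If a search finds nothing, the attempt \emph{fails}. All safe statements are false, so they concern distinct players and determine their memberships. Remove these players from $U$ and discard $\sigma$. At least $2(|U|-b)/(b+1)$ players are removed.
\item If $\sigma$ reaches length $b$, the attempt \emph{succeeds}. We know the content of its block in $S$, and $g(\sigma)<e/32<1/10$. Remove the block from $U$.
\end{itemize}

\emph{A phase.} Suppose that the pool has $u\ge10(b+1)$ players. Make attempts until it has at most $0.9u$ players or $8k^2$ attempts have succeeded. Each failure removes at least $u/(b+1)$ players, so there are $O(k^2)$ attempts.

If the pool still has more than $0.9u$ players, we have $8k^2$ disjoint blocks. Each is a buffer for all but at most $u/10$ players of the pool. Thus at least $0.7u$ players of the pool have at least $4k^2$ buffers among these blocks. Apply Lemma \ref{lem:link} to these players to obtain $R$ and $I$. Since $2k|R|<4k^2$, we can greedily assign $2k$ buffers to each $r\in R$ without using a block twice. Remove $R\cup I$ from the pool.

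In either case the phase shrinks the pool by at least a tenth. After $O(\log n)$ phases, fewer than $10(b+1)$ players remain, and we stop.

\emph{The decomposition.} There are $O(k^3\log n)$ searches, each with at most $2n+1$ outcomes. Their outcomes partition the coalitions into $2^{O(k^3\log^2n)}$ cells. Each outcome is a conjunction of statements, so a cell has the form $\{S:A\subseteq S\subseteq A'\}$. The pairs $(R,I)$, the buffers and the final pool depend only on the cell.

For a given cell, merge the head counts $|S\cap A|$ and $|S\setminus A'|$, the counts of all its pairs $(R,I)$, and the memberships in its final pool. The total weight is $2^{O(k\log^2n)}$, and the weight of a coalition shows whether it lies in the cell. Two coalitions of the cell with equal weight agree outside the sets $I$, and no buffer meets any of these sets. Applying Lemma \ref{lem:exchange} to each pair $(R,I)$ shows that they have the same value. Hence the game that equals $v$ on the cell and $0$ elsewhere has a linear representation with this weighting. These games sum to $v$.
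\end{proof}

\subsection{Limitations}

Airport games suggest that one could avoid both the exceptions and the decomposition by replacing addition with another operation, such as the maximum. This is not so for any commutative and associative operation, even if absent players may contribute too.

\begin{thm}
For $n=m(m+1)$ there is a $3$-substitutable game with the following property. If $v(S)=f\big(\prod_{j\in S}x_j\prod_{j\notin S}z_j\big)$ for all $S$, where the $x_j$ and $z_j$ lie in a commutative monoid, then the monoid has at least $2^m$ elements.
\end{thm}
\begin{proof}
Take groups $G_1,\dots,G_m$, each with players numbered $0,\dots,m$. If $\emptyset\ne S\subsetneq G_i$ for some $i$, let $v(S)$ be the largest number of a player in $G_i\setminus S$. Otherwise let $v(S)=0$. If three players are in one group, the singletons of the two lower ones are interchangeable. If they are not in one group, two of their pairs meet more than one group, and these pairs are interchangeable. So $v$ is $3$-substitutable.

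Suppose that the monoid has fewer than $2^m$ elements, and write $x_T$ and $z_T$ for products over $T$. Two different unions of groups have the same $z$-product. Hence, for some $i$, the element $z_{G_i}$ divides $z_{N\setminus G_i}$. There are also distinct $X,Y\subseteq G_i$, both containing player $0$, with $x_Xz_{G_i\setminus X}=x_Yz_{G_i\setminus Y}$. With $D=G_i\setminus(X\cup Y)$, this reads
\[
x_X\,z_{Y\setminus X}\,z_D=x_Y\,z_{X\setminus Y}\,z_D.
\]
Since $z_D$ divides $z_{N\setminus G_i}$, we may multiply both sides so as to replace $z_D$ by $x_Dz_{N\setminus G_i}$. This gives $v(X\cup D)=v(Y\cup D)$. But the players of $G_i$ missing from these two coalitions form the sets $Y\setminus X$ and $X\setminus Y$. They are disjoint, not both empty, and have positive numbers. So the two values differ, a contradiction.
\end{proof}

Our results concern the structure of games. They do not speed up the calculation of the Shapley value when a small dynamic program is already known. We also leave two quantitative questions open. The lower bound is linear in $k$, and we do not know whether the higher powers of $k$ in $\Lambda$ are needed outside the range where the bounds match. And if a game has an exact linear representation of total weight $K$, our algorithm returns an $\eps$-representation whose total weight is quasi-polynomial in $nK/\eps$. We do not know whether one of polynomial weight can be found in polynomial time.

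\end{document}
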